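# Exponentially accurate goodness-of-fit testing with estimated parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** Once parameters have been estimated, probability integral transforms are no longer independent and uniform. This paper shows that the defect can be removed up to an exponentially small error. The parameter has fixed dimension and a compact range, and the model must satisfy analyticity, concentration and identification conditions. Neither a group structure nor a low-dimensional sufficient statistic is needed. Student distributions with unknown degrees of freedom and Gaussian ARMA models are covered. Randomized residuals are constructed whose joint null law is within $Ce^{-cn}$, in total variation, of that of $n$ independent uniforms. Every test of uniformity can therefore be used with its known-parameter critical values. For independent, identically distributed data, no power is lost asymptotically against local alternatives orthogonal to the model. Two examples show that, for tests with local power, the exponential order cannot be improved in general, and that infinite differentiability alone guarantees no prescribed superpolynomial rate.

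**Keywords** Goodness-of-fit · Nuisance parameters · Probability integral transform · Similar tests

**Mathematics Subject Classification** 62G10 · 62F03 · 62E17

## 1 Introduction

A fully specified continuous model can be tested exactly. Its probability integral transforms are independent uniforms, so every statistic computed from them has a known distribution. Estimating parameters destroys this property (David and Johnson 1948). Exactness can be recovered by invariance or by a low-dimensional sufficient statistic, see Durbin (1961) and O'Reilly and Quesenberry (1973), but most models offer neither.

The general remedies are approximate. Marsh (2018) obtains a normal limit for a series likelihood ratio statistic by letting its dimension $m$ diverge. He reports that large $m$ favours size while small $m$ favours power, and points to dynamic models as the next objective. The transformations of Khmaladze (1981), Bai (2003) and Zhang and Algeri (2025) also give parameter-free limits. Each bootstrap iteration gains a power of $n$ when the statistic admits suitable expansions (Beran 1988; Hall and Martin 1988). Barber and Janson (2022) and Bhaduri et al. (2025) allow arbitrary statistics by conditioning on approximately sufficient ones. Maximizing over the parameter controls the level but may be conservative (Dufour 2006).

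This paper asks how nearly pivotal a test of fit can be while keeping its power, and gives three results. First, for analytic models satisfying Assumption 1 below, which allows dependence, the entire residual vector can be made uniform with error $Ce^{-cn}$. Nothing is required of the test statistic, not even a limit law. Second, for independent and identically distributed (IID) data, every test retains the local power it would have with known parameters, against alternatives orthogonal to the model. Third, the exponential order is the best possible in general, and analyticity cannot be weakened to infinite differentiability. I know of no published construction with this accuracy and power for general models.

The construction starts from transforms evaluated at one posterior draw, an idea of Johnson (2004, 2007). They are exactly uniform when the true parameter is itself drawn from the prior, see also Covington and Miller (2025). Here the parameter is fixed, and an accept–reject step corrects the transforms. The acceptance probability comes from an integral equation, which is solved by the analytic symbol method of Boutet de Monvel and Krée (1967) and Sjöstrand (1982), with contours like those of Berman et al. (2008). The parts of that method needed here are proved in full. The lower bounds use analytic continuation in the parameter, in the tradition of Linnik (1968).

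Section 2 constructs the residuals and gives examples. Section 3 treats size, power and the lower bounds. Section 4 concludes, and Appendix A contains the proofs.

## 2 Uniform residuals from fitted models

### 2.1 Theoretical results

The sample $Y=(Y_1,\dots,Y_n)$ has coordinates in an open interval $\mathcal I$. The model specifies a positive conditional density for each $Y_i$ given its predecessors, jointly measurable in the data and a parameter $\beta\in\mathbb R^k$. Write $F_i$ for the conditional distribution functions, $f_n(y;\beta)$ for the joint density and $P_\beta$ for its law. For a fixed compact set $\mathbf B$, the hypothesis is

$$H_0:\ Y\sim P_\beta\quad\text{for some }\beta\in\mathbf B .$$

The Rosenblatt (1952) transform

$$R_\beta(y)=\{F_i(y_i\mid y_1,\dots,y_{i-1};\beta)\}_{i=1}^n$$

is a bijection onto $(0,1)^n$ and carries $P_\beta$ to the uniform law. Throughout, $V$ is uniform on $(0,1)^n$.

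Let $\mathbf B_s$ and $\Omega_s$ be the open $s$-neighbourhoods of $\mathbf B$ in $\mathbb R^k$ and $\mathbb C^k$. Let $\mathcal N_s$ consist of the complex pairs $(b,t)$ with $|b-\beta|<s$ and $|t-\beta|<s$ for some $\beta\in\mathbf B$. For real $b,t$ define

$$L_x(b,t)=\frac1n\log\frac{f_n(R_b^{-1}x;t)}{f_n(R_b^{-1}x;b)},\qquad x\in(0,1)^n .$$

**Assumption 1** There are constants $r>0$ and $K\ge1$ such that the model is defined on $\mathbf B_{4r}$ and, for all large $n$:

(i) Each $L_x$ extends holomorphically to $\mathcal N_{4r}$.

(ii) At every point of $\mathcal N_{4r}$, the mean $\bar L=EL_V$ satisfies $|\bar L|\le K$ and $(E|L_V-\bar L|^p)^{1/p}\le K\sqrt{p/n}$ for $1\le p\le n$.

(iii) The information $I(\beta)=-\partial_t^2\bar L(\beta,\beta)$ has eigenvalues at least $1/K$ on $\mathbf B$.

(iv) For each $s>0$ some estimator $\check\beta$ satisfies $\sup_{t\in\mathbf B_r}P_t(|\check\beta-t|\ge s)\le C_se^{-c_sn}$, where $c_s,C_s>0$ do not depend on $n$.

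All statements below concern large $n$. Unless otherwise indicated, $c$ and $C$ are positive constants depending only on the model and $\mathbf B$. Put

$$\varepsilon(x)=\sup_{\mathcal N_{3r}}|L_x-\bar L| .$$

Under $P_\beta$, the vector $R_b(Y)$ has density $e^{nL_x(b,\beta)}$ at $x$. The aim is to mix these densities over $b$, with weights free of $\beta$, so as to obtain the constant one. The following lemma does this, and also allows other right hand sides.

**Lemma 1** *Under Assumption 1 there are positive constants $r_0,\rho,C_0$, with $6\rho\le r_0\le r$, for which the following holds. Define*

$$D_x(b)=\int_{|t-b|<2\rho}e^{nL_x(b,t)}dt,\qquad \Delta(x)=C_0\{\varepsilon(x)+n^{-1/2}\}.$$

*Let $g$ be holomorphic on $\Omega_{r_0}$ and real at real points, with finite supremum norm $\|g\|$. For $\Delta(x)\le1/2$ and $b\in\mathbf B_\rho$ there is a real, jointly measurable $A^g_x(b)$ such that*

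$$|A_x^g(b)D_x(b)-g(b)|\le\Delta(x)\|g\|,\tag{1}$$

$$\sup_{\beta\in\mathbf B}\Big|\int_{|b-\beta|<\rho}e^{nL_x(b,\beta)}A_x^g(b)\,db-g(\beta)\Big|\le Ce^{-cn}\|g\| .\tag{2}$$

Write $A_x$ for the solution with $g\equiv1$. Choose $\eta\in(0,1]$ and let $G=\{x:\Delta(x)\le\eta/2\}$. The residuals $U$ are generated as follows.

1. Draw $\tilde\beta$ from the density $\pi(b\mid Y)\propto f_n(Y;b)$ on $\mathbf B_r$, and set $\tilde X=R_{\tilde\beta}(Y)$.
2. If $\tilde X\in G$ and $\tilde\beta\in\mathbf B_\rho$, accept with probability $a(\tilde X,\tilde\beta)$, where $a(x,b)=\{1-\Delta(x)\}A_x(b)D_x(b)$. In all other cases accept.
3. On acceptance set $U=\tilde X$. Otherwise draw $U$ independently from the density proportional to $\Delta 1_G$.

By (1), $1-2\Delta\le a\le1$. If $G$ has measure zero, always accept.

**Theorem 1** *Under Assumption 1, uniformly in $\beta\in\mathbf B$ and $\eta\in(0,1]$:*

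*(i) $\sup_S|P_\beta(U\in S)-\Pr(V\in S)|\le Ce^{-cn\eta^2}$, the supremum being over all Borel sets.*

*(ii) $P_\beta(U\neq\tilde X)\le Cn^{-1/2}$.*

*(iii) $\Pr(U\ne\tilde X\mid Y=y)\le\eta$ for every sample $y$.*

Thus, for fixed $\eta$, altering the fitted transforms on an event of null probability $O(n^{-1/2})$ makes them uniform with exponential accuracy. The leading term of $A_xD_x$, found in (A.9) below, has the form of the data-dependent prior of Fraser et al. (2010). The full solution uses a number of terms proportional to $n$.

### 2.2 Application to particular models

For IID data with density $f$ and distribution function $F$, put

$$\ell(u;b,t)=\log\frac{f(F^{-1}(u;b);t)}{f(F^{-1}(u;b);b)},\qquad 0<u<1 .$$

**Assumption 2** The data are IID, distinct parameters give distinct laws, and the Fisher information is nonsingular on $\mathbf B$. For some $r>0$, each $\ell(u;\cdot,\cdot)$ extends holomorphically to $\mathcal N_{4r}$, with $|\ell|\le M(u)$ there and $\int_0^1e^{cM}<\infty$ for some $c>0$.

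**Proposition 1** *Assumption 2 implies Assumption 1. Assumption 2 holds on compact parameter sets for:*

*(a) identifiable IID models with nonsingular information on a bounded interval, when $f$ is positive and jointly real analytic near $\bar{\mathcal I}\times\mathbf B$;*

*(b) the Student family with unknown location, scale and degrees of freedom.*

*Assumption 1 also holds on compact parameter sets for:*

*(c) causal, invertible Gaussian ARMA models with unknown mean and variance, started from zero, whose polynomials have no common zero and have nonzero leading coefficients.*

## 3 Exponentially accurate tests for goodness of fit

### 3.1 Main results

Call $\phi:(0,1)^n\to[0,1]$ a size $\alpha$ test of uniformity if $E\phi(V)=\alpha$. Theorem 1(i) immediately gives the following.

**Corollary 1** *Under Assumption 1, every size $\alpha$ test of uniformity satisfies*

$$\sup_{\beta\in\mathbf B}|E_\beta\phi(U)-\alpha|\le Ce^{-cn\eta^2},$$

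*with constants independent of $\phi$ and $\alpha$.*

This covers tests based on the empirical distribution function, on spacings and on serial dependence. It also covers the statistic of Marsh (2018) with $m$ fixed, growing or selected from $U$, so size no longer restricts the choice of $m$.

Against a fixed alternative, step 3 may cost as much as $\eta$ in power. For any one test a different correction makes this cost vanish.

**Theorem 2** *Under Assumption 1, for each size $\alpha\in(0,1)$ test of uniformity $\phi$ there is a test $\phi^*(Y,\tilde\beta)\in[0,1]$ such that*

$$\sup_{\beta\in\mathbf B}|E_\beta\phi^*-\alpha|\le Ce^{-cn},\qquad |\phi^*-\phi(\tilde X)|\le\frac{Cn^{-1/2}}{\min(\alpha,1-\alpha)} .$$

*The second inequality holds for every sample and draw, and the constants do not depend on $\phi$.*

For example, under Assumption 2 the Kolmogorov–Smirnov distance of $\tilde X$ from uniformity equals that of the data from $F(\cdot;\tilde\beta)$. Its corrected version is therefore exponentially accurate and consistent against every distribution outside the closure of $\{F(\cdot;t):t\in\mathbf B_r\}$.

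To study local power for IID data, let $P_{\beta,h}$ be the law of a sample from

$$f(y;\beta)\{1+n^{-1/2}h(F(y;\beta))\}.$$

Call $h$ *admissible at* $\beta$ if it is bounded and $\int h=0$, $\int h\dot\ell_\beta=0$, where $\dot\ell_\beta(u)=\partial_t\ell(u;\beta,\beta)$ is the score. The last condition says that $\beta$ remains the pseudo-true value to first order. The benchmark is the infeasible vector $\bar X=R_\beta(Y)$.

**Theorem 3** *Under Assumption 2, let $h$ be admissible at $\beta\in\mathbf B$. Then, for any choice of $\eta$,*

$$\sup_{0\le\phi\le1}|E_{\beta,h}\phi(U)-E_{\beta,h}\phi(\bar X)|\to0 .$$

*For tests of a fixed size $\alpha\in(0,1)$, the same holds with $\phi^*$ in place of $\phi(U)$.*

### 3.2 Limits to accuracy

The size error of a possibly randomized test $\psi(Y)$ is $\sup_{\beta\in\mathbf B}|E_\beta\psi-\alpha|$. Some models permit zero error at no cost in local power, so a lower bound cannot hold for every model.

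**Theorem 4** *Let $\mathcal I=(0,1)$ and $\mathbf B=[-1,1]$.*

*(i) There is a model satisfying Assumption 2 with the following property. For every $h$ admissible at $0$ and every $d>0$ there is $C=C(h,d)$ such that, for large $n$, any test with $|E_{0,h}\psi-\alpha|\ge d$ has size error at least $e^{-Cn}$.*

*(ii) Let $\delta_n\in(0,1)$ decrease faster than every power of $n$. There are an identifiable IID model, with positive information and a positive $C^\infty$ density on $[0,1]\times[-2,2]$, and a nonzero $h$ admissible at $0$, such that any tests $\psi_n$ with size errors at most $\delta_n$ satisfy*

$$\liminf_n|E_{0,vh}\psi_n-\alpha|=0\quad\text{for every }v\in\mathbb R .$$

In the model of part (i), Theorems 2–4 show that the smallest size error compatible with the known-parameter local power lies between $e^{-Cn}$ and $e^{-cn}$. The lower bound applies to every test, including those obtained by bootstrap iteration.

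## 4 Conclusions

Under Assumption 1, a composite hypothesis of fit reduces to the simple hypothesis of uniformity with exponentially small error. For IID data the reduction preserves local power against alternatives orthogonal to the model, and its order of accuracy cannot be improved in general.

The procedures are randomized, their constants depend on the model, and no claim is made about performance at a given sample size. Local power has been established only for IID data. Assumption 1 would need separate verification for nonlinear dynamic models such as GARCH.

## Appendix A: Proofs

By Assumption 1(ii), $\bar L$ is holomorphic. The mean value inequality bounds $\varepsilon(x)$ by $C\int_{\mathcal N_{4r}}|L_x-\bar L|$, so Minkowski's inequality gives $\{E\varepsilon(V)^p\}^{1/p}\le C\sqrt{p/n}$ for $1\le p\le n$. Markov's inequality, with $p$ a small multiple of $ns^2$, then gives

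$$E\Delta(V)\le Cn^{-1/2},\qquad \Pr\{\Delta(V)>s\}\le Ce^{-cns^2}\quad(0<s\le1).\tag{A.1}$$

Dot products below involve no complex conjugation.

**Proof of Lemma 1:**

Normalize $\|g\|=1$, write $L=L_x$ and $\kappa=1/K$, and let the subscripts $b,t$ denote derivatives. We assume $\varepsilon=\varepsilon(x)\le\epsilon_0$, where the constant $\epsilon_0\le1$ will be reduced finitely many times. Finally, $C_0\ge1$ is chosen so large that $\Delta\le1/2$ implies this restriction.

*Step 1: coordinates.* By Cauchy's inequalities, the derivatives of $L$ of order at most three are bounded on $\mathcal N_{2r}$ and lie within $C\varepsilon$ of those of $\bar L$. At real points Jensen's inequality gives $\bar L(b,t)\le0=\bar L(b,b)$. Hence $\bar L_t$, and so also $\bar L_{tb}+\bar L_{tt}$, vanish on the real diagonal, and by continuation on the complex diagonal. It follows that $L_t$ and $L_{tb}+L_{tt}$ are $O(\varepsilon)$ there. Choose $r_1\le r$ and $\epsilon_0$ so that

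$$\|L_{tt}+I(\beta_0)\|\le\kappa/2,\qquad\|L_{tb}-I(\beta_0)\|\le\kappa/2\tag{A.2}$$

whenever $b,t$ are within $r_1$ of $\beta_0\in\mathbf B$. Define

$$\theta(b,\beta,z)=\int_0^1L_t\{b,\beta+u(z-\beta)\}\,du,$$

so that $L(b,z)-L(b,\beta)=(z-\beta)\cdot\theta$.

The map $b\mapsto b-I(\beta_0)^{-1}\{\theta(b,\beta,z)-\xi\}$ has Lipschitz constant $1/2$ on $|b-\beta_0|\le r_1$. Choose $r_0\le r_1/8$ and $\epsilon_0$ so that it moves $\beta_0$ by at most $r_1/4$ whenever $|\xi|,|\beta-\beta_0|,|z-\beta_0|<2r_0$. Then $\theta=\xi$ has a unique solution $b(\xi,\beta,z)$ in that ball, and it lies within $r_1/2$ of $\beta_0$. Two eligible centres $\beta_0$ are at most $r_1/2$ apart, so the solution does not depend on the centre. It is holomorphic, and real at real arguments. So is

$$J(\xi,\beta,z)=\det\partial_\xi b=1/\det\partial_b\theta,$$

and $c\le|J|\le C$.

Put $\sigma(t)=b(0,t,t)$, so that $L_t(\sigma(t),t)=0$. Then $\sigma(t)=t+O(\varepsilon)$ and $\sigma'=-L_{tb}^{-1}L_{tt}=\mathrm{Id}+O(\varepsilon)$. For $b\in\mathbf B_{r_0}$, the same contraction argument in $t$ gives a unique local zero $\tau(b)=b+O(\varepsilon)$ of $L_t(b,\cdot)$. It is real, and $\tau$ is inverse to $\sigma$.

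Fix $\rho\le r_0/(6k)$, subject to one further smallness condition in Step 3. Reduce $\epsilon_0$ so that $\sigma$ and $\tau$ move points by at most $\rho/4$ and $\det\sigma'>0$ at real points.

*Step 2: a series solution.* Write $\|q\|_s=\sup_{\Omega_s}|q|$. For holomorphic $q$, expand in multi-indices and define operators $T_j$ by

$$J(\xi,\beta,\beta+\zeta)\,q(\beta+\zeta)=\sum_{\mu,\nu}c_{\mu\nu}(\beta)\xi^\mu\zeta^\nu,\qquad T_jq=\sum_{|\mu|=j}\mu!\,c_{\mu\mu}.\tag{A.3}$$

Thus $T_0$ is multiplication by $J(0,\beta,\beta)$. Let $0<s'<s\le r_0$. Apply Cauchy's inequalities with polyradii $r_0/\sqrt k$ in $\xi$ and $(s-s')/\sqrt k$ in $\zeta$. There are at most $k^j$ indices with $|\mu|=j$, and $\mu!\le j^j$. Hence, for $j\ge1$,

$$\max\{\|T_jq\|_{s'},\|T_0^{-1}T_jq\|_{s'}\}\le\Big(\frac{C_1j}{s-s'}\Big)^j\|q\|_s .\tag{A.4}$$

Set $q_0=T_0^{-1}g$ and $q_j=-\sum_{l=1}^jT_0^{-1}T_lq_{j-l}$. Unwinding the recursion expresses $q_j$ as a sum of at most $2^j$ terms. Up to sign, each applies to $q_0$ a product of operators $T_0^{-1}T_l$ whose indices sum to $j$. Use (A.4) with a loss of radius $lr_0/(4j)$ for a factor of index $l$. With $C_2=8C_1/r_0$ and $0^0=1$, this gives

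$$\|q_j\|_{3r_0/4}\le C(C_2j)^j,\qquad\|T_lq_j\|_{r_0/2}\le C(C_2l)^l(C_2j)^j .$$

Let $N=\lfloor n\min\{\rho^2/8,1/(2C_2)\}\rfloor$ and $q=\sum_{j\le N}n^{-j}q_j$. Since $C_2j/n\le1/2$ for $j\le N$, we have $\|q-q_0\|_{3r_0/4}\le C/n$. In $\sum_{l,j\le N}n^{-l-j}T_lq_j$, the recursion cancels all terms with $1\le l+j\le N$. Each term with $l+j>N$ is at most $C2^{-l-j}$. Therefore

$$\Big\|\sum_{l\le N}n^{-l}T_lq-g\Big\|_{r_0/2}\le Ce^{-cn}.\tag{A.5}$$

Now define, with $v$ ranging over $\mathbb R^k$,

$$A_x^g(b)=\Big(\frac n{2\pi}\Big)^k\int_{|v|<\rho}e^{-nL(b,\tau(b)+iv)}\,q(\tau(b)+iv)\,dv .\tag{A.6}$$

This is real by conjugation symmetry. Every operation used in its construction preserves measurability in $x$.

*Step 3: proof of (2).* Fix $\beta\in\mathbf B$, insert (A.6) in (2), and put $\zeta=\tau(b)-\beta+iv$. The exponent becomes $-n\zeta\cdot\theta(b,\beta,\beta+\zeta)$. Expanding $L(b,\cdot)$ about its critical point $\tau(b)$ and using (A.2),

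$$\operatorname{Re}(\zeta\cdot\theta)=\operatorname{Re}\{L(b,\tau(b)+iv)-L(b,\beta)\}\ge\kappa|\zeta|^2/4 .\tag{A.7}$$

The region $|\zeta|>\rho/2$ therefore contributes $O(e^{-cn})$.

The rest is parametrized by the whole ball $|\zeta|\le\rho/2$ in $\mathbb C^k$, through $b=\sigma(\beta+\operatorname{Re}\zeta)$ and $v=\operatorname{Im}\zeta$. This preserves the orientation given by $(\operatorname{Re}\zeta,\operatorname{Im}\zeta)$. Let $\xi_0(\zeta)$ be the corresponding value of $\theta$. Its derivatives are bounded and $|\xi_0(\zeta)|\le C|\zeta|$, with constants free of $\rho$. We require $\rho$ to be so small that $|\xi_0|<r_0$ on the ball.

Write $db=db_1\wedge\dots\wedge db_k$, and similarly for the other variables. On this region $i^kdb\wedge dv=db\wedge d\zeta=J\,d\xi\wedge d\zeta$. The remaining integral is thus

$$\Big(\frac n{2\pi i}\Big)^k\int_{\xi=\xi_0(\zeta),\ |\zeta|\le\rho/2}e^{-n\zeta\cdot\xi}J(\xi,\beta,\beta+\zeta)\,q(\beta+\zeta)\,d\xi\wedge d\zeta .$$

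The form is holomorphic of top degree, hence closed. Deform the contour through $\xi_u=(1-u)\xi_0(\zeta)+u\bar\zeta$, $0\le u\le1$. Throughout, $|\xi_u|<r_0$ and $\operatorname{Re}(\zeta\cdot\xi_u)\ge\kappa|\zeta|^2/4$. By Stokes' theorem the integral changes only by a contribution from $|\zeta|=\rho/2$, which is $O(e^{-cn})$. Since $d\bar\zeta\wedge d\zeta$ is $(2i)^k$ times the volume form, we arrive at

$$\Big(\frac n\pi\Big)^k\int_{|\zeta|\le\rho/2}e^{-n|\zeta|^2}J(\bar\zeta,\beta,\beta+\zeta)\,q(\beta+\zeta)\,d\mathrm{vol}(\zeta).$$

Integrate the series (A.3) term by term. Terms with $\mu\ne\nu$ vanish by rotational symmetry, and the result is

$$\sum_{j\ge0}\omega_jn^{-j}T_jq(\beta),\qquad\omega_j=\Pr\{\mathrm{Gamma}(j+k,1)\le n\rho^2/4\}.$$

Because $\sum_{|\mu|=j}|c_{\mu\mu}|\le C(2k^2/r_0^2)^j$ and $|\zeta|\le\rho/2$, the $j$th term is at most $C2^{-j}$. So the terms with $j>N$ are exponentially small in total. For $j\le N$ we have $n^{-j}|T_jq|\le C2^{-j}$ and

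$$1-\omega_j\le2^{j+k}e^{-n\rho^2/8}\le Ce^{-cn}.$$

Now (A.5) proves (2).

*Step 4: proof of (1).* We use Laplace's approximation in the following form. On a bounded real domain containing $|v|<\rho/2$, let $Q(v)=-v\cdot Hv/2+O(|v|^3)$, with $H$ bounded and possibly complex. Suppose that $Q$ and its quadratic part both have real part at most $-\kappa|v|^2/4$. If $\chi(v)=\chi(0)+O(|v|)$ is bounded, then

$$\int e^{nQ}\chi\,dv=(2\pi/n)^{k/2}(\det H)^{-1/2}\{\chi(0)+O(n^{-1/2})\}.\tag{A.8}$$

This follows by comparison with the Gaussian integral, using $|e^z-e^{z'}|\le|z-z'|e^{\max(\operatorname{Re}z,\operatorname{Re}z')}$.

Apply (A.8) to $D_x(b)$ and to (A.6), both centred at $\tau=\tau(b)$, with $H=-L_{tt}(b,\tau)$. The factors $e^{\pm nL(b,\tau)}$ cancel. Since $q_0(\tau)=g(\tau)\det L_{tb}(b,\tau)$,

$$A_x^g(b)D_x(b)=g(\tau)\frac{\det L_{tb}(b,\tau)}{\det\{-L_{tt}(b,\tau)\}}+O(n^{-1/2})=g(b)+O(\varepsilon+n^{-1/2}).\tag{A.9}$$

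Taking $C_0$ large gives (1). $\square$

**Proof of Theorem 1:**

Part (iii) follows from $a\ge1-2\Delta\ge1-\eta$ on $G$. For the other parts fix $\beta\in\mathbf B$. With $y=R_b^{-1}x$, the joint density of $(\tilde X,\tilde\beta)$ is

$$w(x,b)=\pi(b\mid y)\frac{f_n(y;\beta)}{f_n(y;b)}=\pi(\beta\mid y).$$

For every $x$, $|\partial_tL_x|\le C\{1+\varepsilon(x)\}$ on $\mathcal N_{2r}$. Restricting the normalizing integral of $\pi$ to $|t-\beta|<r/[n\{1+\varepsilon(x)\}]$ therefore gives

$$w(x,b)\le Cn^k\{1+\varepsilon(x)\}^k\qquad(|b-\beta|<\rho).\tag{A.10}$$

We next use the testing argument of Schwartz (1965). Take $\check\beta$ from Assumption 1(iv) with $s=\rho/2$, and let $\mathcal E=\{|\check\beta-\beta|<\rho/2,\ \varepsilon(R_\beta Y)\le1\}$. Its complement has exponentially small probability. On $\mathcal E$, (A.10) with $b=\beta$ gives $\pi(\beta\mid Y)\le Cn^k$. Hence

$$P_\beta(|\tilde\beta-\beta|\ge\rho)\le P_\beta(\mathcal E^c)+Cn^k\int_{t\in\mathbf B_r,\,|t-\beta|\ge\rho}P_t(\mathcal E)\,dt\le Ce^{-cn}.\tag{A.11}$$

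Define $\bar w(x,b)=1\{|b-\beta|<\rho\}\,e^{nL_x(b,\beta)}/D_x(b)$. Then $\bar w\ge w$ for $|b-\beta|<\rho$. Moreover

$$\iint\bar w=E_\beta\int_{|b-\beta|<\rho}\frac{f_n(Y;b)}{\int_{|t-b|<2\rho}f_n(Y;t)\,dt}\,db\le1,$$

because each inner ball contains the ball $|t-\beta|<\rho$. With (A.11), these facts imply

$$\iint|w-\bar w|\le Ce^{-cn}.\tag{A.12}$$

If $\Delta(x)\le1/2$, then (1) gives $1/D_x\le2A_x$, and (2) gives $\int\bar w(x,b)\,db\le C$. The probability of not accepting is consequently at most $CE\Delta(V)+Ce^{-cn}$. This proves (ii).

Use the same bound where $\eta/2<\Delta\le1/2$, and (A.10) where $\Delta>1/2$. By (A.1), (A.11) and the Cauchy–Schwarz inequality,

$$P_\beta(\tilde X\notin G)\le Ce^{-cn}+C\Pr(V\notin G)+Cn^k\Pr\{\Delta(V)>1/2\}^{1/2}\le Ce^{-cn\eta^2}.\tag{A.13}$$

For $x\in G$, (2) gives

$$\int\bar w(x,b)\,a(x,b)\,db=1-\Delta(x)+O(e^{-cn}).$$

By (A.12) and (A.13), the subdensity of accepted values is therefore within $Ce^{-cn\eta^2}$ of $(1-\Delta)1_G$ in $L^1$. Integrating, the probability of not accepting differs from $\int_G\Delta$ by the same order. The subdensity of replacement values is thus within that order of $\Delta1_G$. The two targets add to $1_G$, and (A.1) proves (i). If $G$ has measure zero, (i) is trivial by (A.1). $\square$

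**Proof of Proposition 1:**

Under Assumption 2, $L_x=n^{-1}\sum_i\ell(x_i;\cdot,\cdot)$. This gives Assumption 1(i), and Bernstein's inequality gives (ii). Since $\ell(u;b,b)=0$, Cauchy's inequalities give $|\ell|\le CM(u)|t-b|$ near the diagonal. We may therefore differentiate $\int e^\ell du=1$ twice, which identifies $I$ with the Fisher information and gives (iii) by compactness. The same bound makes $t\mapsto F(\cdot;t)$ continuous in the supremum norm on the closure of $\mathbf B_r$. This map is injective, so its inverse is uniformly continuous. A minimum distance estimator then satisfies (iv), by the Dvoretzky–Kiefer–Wolfowitz inequality.

*Part (a).* The analytic implicit function theorem and compactness give the extension, with $M$ bounded.

*Part (b).* Identifiability and nonsingularity are standard. The argument for (a) handles $u$ in compact subsets of $(0,1)$, so by symmetry it suffices to treat $u$ near one. Let $b=(\mu,\sigma,\nu)$ and $t=(\mu',\sigma',\nu')$, and write the quantile as $\mu+\sigma/z$. With $c_\nu$ the normalizing constant,

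$$1-u=z^\nu c_\nu\int_0^1s^{\nu-1}(z^2s^2+1/\nu)^{-(\nu+1)/2}ds .$$

Take $\nu$th roots and invert. This gives $z=\xi H(\xi,\nu)$, where $\xi=(1-u)^{1/\nu}$ and $H$ is holomorphic and nonzero near $\xi=0$. As $u\to1$, $\xi\to0$ uniformly for complex $\nu$ near a compact positive interval. Apart from a holomorphic function of $t$, the log-density at this quantile is

$$(\nu'+1)\log z-\frac{\nu'+1}2\log\Big[z^2+\frac{\{\sigma+(\mu-\mu')z\}^2}{\sigma'^2\nu'}\Big].$$

Here $\log z=\nu^{-1}\log(1-u)+\log H$, and the bracket stays near a positive number. The extension therefore exists, with $M(u)=C[1+|\log\{u(1-u)\}|]$.

*Part (c).* Let $\Psi_b$ be the transfer function, including the scale $\sigma$. Let $T(\Psi)$ be the lower triangular Toeplitz matrix of the coefficients of $\Psi$. The map $T$ is multiplicative, and $\|T(\Psi)\|\le\sup_{|z|\le1}|\Psi(z)|$. With normal scores $Z_i=\Phi^{-1}(x_i)$, we have $R_b^{-1}x=\mu\mathbf 1+T(\Psi_b)Z$ and

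$$L_x(b,t)=\log\frac\sigma{\sigma'}-\frac{W\cdot W-Z\cdot Z}{2n},\qquad W=T(\Psi_b/\Psi_t)Z+(\mu-\mu')T(1/\Psi_t)\mathbf 1 .$$

For small $r$ these matrices are holomorphic and uniformly bounded on $\mathcal N_{4r}$. This gives (i). The Hanson–Wright inequality bounds the $L^p$ norm of a centred Gaussian quadratic form with bounded matrix by $C(\sqrt{np}+p)$, and the linear terms contribute $O(\sqrt{np})$. This gives (ii). The information converges uniformly to the usual nonsingular ARMA information, which gives (iii). The sample mean and lagged product moments concentrate exponentially about their stationary values, uniformly in the parameter. By identifiability and compactness, finitely many of them separate parameters at distance $s$ or more. This gives (iv). $\square$

**Proof of Theorem 2:**

Take $\eta=1$. For $x\in G$ and complex $\beta\in\Omega_{r_0}$, use the notation of the proof of Lemma 1 to define

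$$W_x(\beta)=\int_{|s|<\rho/2}\frac{e^{nL(\sigma(\beta+s),\beta)}\det\sigma'(\beta+s)}{\int_{|v|<\rho}e^{nL(\sigma(\beta+s),\beta+s+v)}dv}\,ds,$$

where $s$ and $v$ are real. Put $t=\beta+s$ and $H(t)=-L_{tt}(\sigma(t),t)$. By (A.2) and (A.8), the denominator is

$$e^{nL(\sigma(t),t)}(2\pi/n)^{k/2}\{\det H(t)\}^{-1/2}\{1+O(n^{-1/2})\}.$$

It does not vanish, so $W_x$ is holomorphic. Also

$$L(\sigma(t),\beta)-L(\sigma(t),t)=-s\cdot H(\beta)s/2+O(|s|^3),$$

with real part at most $-\kappa|s|^2/4$, and $\det\sigma'=1+O(\varepsilon)$. A second use of (A.8) gives $|W_x-1|\le C\Delta(x)$.

For $\beta\in\mathbf B$, substitute $b=\sigma(\beta+s)$. This shows that $W_x(\beta)=\int\bar w(x,b)\,db+O(e^{-cn})$, since the ranges of integration differ only where (A.2) makes the normalized integrands exponentially small.

Set $g(\beta)=\int_G\phi(x)\{W_x(\beta)-1\}\,dx$. This is holomorphic and real at real points, and $\|g\|\le Cn^{-1/2}$ by (A.1). By (A.1), (A.12) and (A.13),

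$$E_\beta\phi(\tilde X)=\alpha+g(\beta)+O(e^{-cn}).$$

Let $\hat g=A^g_{\tilde X}(\tilde\beta)D_{\tilde X}(\tilde\beta)$ if $\tilde X\in G$ and $\tilde\beta\in\mathbf B_\rho$, and $\hat g=0$ otherwise. By (1), $|\hat g|\le2\|g\|$. By (2), (A.1) and (A.12), $E_\beta\hat g=g(\beta)+O(e^{-cn})$. Hence

$$\phi^*=\alpha+\frac{\phi(\tilde X)-\alpha-\hat g}{1+2\|g\|/\min(\alpha,1-\alpha)}$$

takes values in $[0,1]$ and satisfies both inequalities. $\square$

**Proof of Theorem 3:**

Work first under $P_\beta$. By Theorem 1 with $\eta=1$, the law of $\tilde X$ approaches that of $V$ in total variation. On $|t-\beta|<\rho$, with probability tending to one, (A.2) and (A.8) bound the posterior density by $Cn^{k/2}e^{-n\kappa|t-\tau|^2/4}$, where $|\tau-\beta|\le C\varepsilon(\bar X)$. Together with (A.11), this gives $\tilde\beta-\beta=O_p(n^{-1/2})$.

The envelope condition yields, uniformly in $i$,

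$$\tilde X_i=\int_0^{\bar X_i}e^{\ell(u;\beta,\tilde\beta)}du=\bar X_i+(\tilde\beta-\beta)\cdot\int_0^{\bar X_i}\dot\ell_\beta+O_p(n^{-1}).$$

Write $S_h(x)=n^{-1/2}\sum_ih(x_i)$. For $h_*\in C^2[0,1]$ with mean zero, Taylor's theorem, the law of large numbers and integration by parts give

$$S_{h_*}(\tilde X)-S_{h_*}(\bar X)=-\sqrt n(\tilde\beta-\beta)\cdot\int h_*\dot\ell_\beta+o_p(1).$$

Approximate $h$ by such functions in $L^2$. Since $\bar X$ is uniform and $\tilde X$ is asymptotically so, Chebyshev's inequality controls $S_{h-h_*}$ at both vectors. Admissibility then gives $S_h(\tilde X)-S_h(\bar X)=o_p(1)$.

Let $\Lambda(x)=\prod_i\{1+h(x_i)/\sqrt n\}$. At both vectors $\log\Lambda=S_h-\frac12\int h^2+o_p(1)$, so $\Lambda(\tilde X)-\Lambda(\bar X)=o_p(1)$. Also $E\Lambda(V)^2\le\exp(\int h^2)$. For fixed $T$, uniformly in $\phi$,

$$\begin{aligned}E_{\beta,h}\phi(\tilde X)&=E_\beta[\phi(\tilde X)\Lambda(\bar X)]\\&=E_\beta[\phi(\tilde X)\min\{\Lambda(\tilde X),T\}]+O(1/T)+o(1)\\&=E[\phi(V)\Lambda(V)]+O(1/T)+o(1).\end{aligned}$$

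The last expectation is $E_{\beta,h}\phi(\bar X)$. Let $T\to\infty$. Theorem 1(ii) and the Cauchy–Schwarz inequality give $P_{\beta,h}(U\ne\tilde X)\to0$, which proves the claim for $U$. Theorem 2 gives it for $\phi^*$. $\square$

**Proof of Theorem 4:**

Both parts use Hadamard's three circles theorem. For an entire $Q$ and $a>0$, let $\mathcal M(R)$ be the maximum of $|Q|$ on the filled ellipse with boundary $\{a(z+1/z)/2:|z|=R\}$. Thus $\mathcal M(1)$ is its maximum on $[-a,a]$. For $1<R<R'$,

$$\mathcal M(R)\le\mathcal M(1)^{\lambda}\mathcal M(R')^{1-\lambda},\qquad\lambda=1-\log R/\log R' .\tag{A.14}$$

*Part (i).* Let $h_0(y)=2y-1$. Let $h_1,h_2,\dots$ be real polynomials forming a dense subset of the orthogonal complement of $\{1,h_0\}$ in $L^2(0,1)$. Define

$$\gamma_0(z)=\frac{\sinh^2\pi z}z,\qquad\gamma_j(z)=\frac{\sinh^2\pi z}{z^2+j^2}\quad(j\ge1),$$

$$f(y;z)=1+\sum_{j\ge0}\epsilon_j\gamma_j(z)h_j(y).$$

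Choose $\epsilon_j>0$ so that the $j$th term has modulus at most $2^{-j-2}$ for complex $|y|,|z|\le j+2$. Then $f$ is entire, integrates to one, and is at least $1/2$ on $[0,1]\times[-2,2]$. Since $E_\beta h_0(Y_1)=\epsilon_0\gamma_0(\beta)/3$ has positive derivative, Proposition 1(a) applies. At $\beta=0$ the density is one and the score is proportional to $h_0$. The zeros of the $\gamma_l$ give

$$f(y;ij)=1,\qquad\partial_zf(y;ij)=b_jh_j(y),\qquad b_j=\epsilon_j\gamma_j'(ij)\ne0 .$$

At $z_n=ij+1/(b_j\sqrt n)$ we therefore have $f(\cdot;z_n)=1+g_n/\sqrt n$, where $\int g_n=0$ and $g_n\to h_j$ uniformly. Expanding the square,

$$\int\Big|\prod_lf(y_l;z_n)-\prod_l\{1+h(y_l)/\sqrt n\}\Big|^2dy\to e^{\int h_j^2}+e^{\int h^2}-2e^{\int hh_j}.$$

Choose $j\ge1$ so that this limit is less than $d^2/4$. The entire function

$$Q(z)=\int\psi(y)\prod_lf(y_l;z)\,dy-\alpha$$

then satisfies $|Q(z_n)|\ge d/2$ for large $n$. Take $a=1$, a fixed $R$ whose ellipse contains all the $z_n$, and $R'=R^2$. Since $\mathcal M(R')\le e^{Cn}$, (A.14) gives $d^2/4\le\mathcal M(1)e^{Cn}$. But $\mathcal M(1)$ is the size error, which proves (i).

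*Part (ii).* Put $a_n=\exp[-\{\log n\,\log(1/\delta_n)\}^{1/2}]$. This decreases faster than every power of $n$, and $\log(1/\delta_n)/\log(6/a_n)\to\infty$. Let $\chi$ be smooth, with values in $[0,1]$, equal to one on $[1,2]$ and supported in $(1/2,3)$. With $\mathcal S=\{64^j:j\ge1\}$, define

$$\gamma(\beta)=\sum_{n\in\mathcal S}n^{-1/2}a_n\,\chi(\sqrt n\beta)\sin(n^3\beta).$$

The summands have disjoint supports, and $\gamma$ is $C^\infty$ with all derivatives zero at the origin. Let $h_*=(2y-1)/8$, $h=(6y^2-6y+1)/8$ and

$$f(y;\beta)=1+\beta h_*(y)+\gamma(\beta)h(y).$$

This model has the stated regularity, and $h$ is admissible at $0$. Define

$$Q_n(u,v)=\int\psi_n(y)\prod_l\Big\{1+\frac{uh_*(y_l)+vh(y_l)}{\sqrt n}\Big\}dy-\alpha .$$

It is a polynomial of degree at most $n$. By the Cauchy–Schwarz inequality, $|Q_n|\le1+e^{|u|^2+|v|^2}$ on $\mathbb C^2$.

For $n\in\mathcal S$ and $u\in[1,2]$, the size condition gives $|Q_n(u,a_n\sin(n^{5/2}u))|\le\delta_n$. Fix $v\in[-a_n,a_n]$ and let $B=\max_{1\le u\le2}|Q_n(u,v)|$. Every point of $[1,2]$ is within $2\pi n^{-5/2}$ of a point of that interval at which $|Q_n(\cdot,v)|\le\delta_n$. Markov's inequality for polynomials bounds the derivative by $2n^2B$. Hence $B\le\delta_n+4\pi n^{-1/2}B$, so $B\le2\delta_n$ for large $n$.

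Apply (A.14) in $v$, with $a=a_n$, $R=3/a_n$ and $R'=6/a_n$. The smaller ellipse contains the unit disc and the larger lies in $|v|\le4$. Along $\mathcal S$, therefore,

$$\sup_{1\le u\le2,\ |v|\le1}|Q_n(u,v)|\le C(2\delta_n)^{\log2/\log(6/a_n)}\to0 .$$

By Montel's theorem and the identity theorem, $Q_n\to0$ on all of $\mathbb C^2$ along $\mathcal S$. In particular $E_{0,vh}\psi_n-\alpha=Q_n(0,v)\to0$ along $\mathcal S$. $\square$

## References

- Bai J (2003) Testing parametric conditional distributions of dynamic models. *Rev Econ Stat* 85:531–549
- Barber RF, Janson L (2022) Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann Stat* 50:2514–2544
- Beran R (1988) Prepivoting test statistics: a bootstrap view of asymptotic refinements. *J Am Stat Assoc* 83:687–697
- Berman R, Berndtsson B, Sjöstrand J (2008) A direct approach to Bergman kernel asymptotics for positive line bundles. *Ark Mat* 46:197–217
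- Bhaduri R, Bhattacharyya A, Barber RF, Janson L (2025) Conditioning on posterior samples for flexible frequentist goodness-of-fit testing. arXiv:2511.05281
- Boutet de Monvel L, Krée P (1967) Pseudo-differential operators and Gevrey classes. *Ann Inst Fourier* 17:295–323
- Covington CT, Miller JW (2025) Bayesian model criticism using uniform parametrization checks. arXiv:2503.18261
- David FN, Johnson NL (1948) The probability integral transformation when parameters are estimated from the sample. *Biometrika* 35:182–190
- Dufour J-M (2006) Monte Carlo tests with nuisance parameters: a general approach to finite-sample inference and nonstandard asymptotics. *J Econom* 133:443–477
- Durbin J (1961) Some methods of constructing exact tests. *Biometrika* 48:41–55
- Fraser DAS, Reid N, Marras E, Yi GY (2010) Default priors for Bayesian and frequentist inference. *J R Stat Soc B* 72:631–654
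- Hall P, Martin MA (1988) On bootstrap resampling and iteration. *Biometrika* 75:661–671
- Johnson VE (2004) A Bayesian χ² test for goodness-of-fit. *Ann Stat* 32:2361–2384
- Johnson VE (2007) Bayesian model assessment using pivotal quantities. *Bayesian Anal* 2:719–733
- Khmaladze EV (1981) Martingale approach in the theory of goodness-of-fit tests. *Theory Probab Appl* 26:240–257
- Linnik YuV (1968) Statistical problems with nuisance parameters. American Mathematical Society, Providence
- Marsh P (2018) Nonparametric series density estimation and testing. *Stat Methods Appl*, published online 1 August 2018
- O'Reilly FJ, Quesenberry CP (1973) The conditional probability integral transformation and applications to obtain composite chi-square goodness-of-fit tests. *Ann Stat* 1:74–83
- Rosenblatt M (1952) Remarks on a multivariate transformation. *Ann Math Stat* 23:470–472
- Schwartz L (1965) On Bayes procedures. *Z Wahrsch Verw Gebiete* 4:10–26
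- Sjöstrand J (1982) Singularités analytiques microlocales. *Astérisque* 95:1–166
- Zhang X, Algeri S (2025) A new class of asymptotically distribution-free smooth tests. arXiv:2508.01973
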